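# Stable Recovery of All Signals with $K$ Unknown Clusters of Total Length $s$ from $(2+\varepsilon)s+O(K\log^2 n)$ Designed Measurements in Time $s\,\mathrm{polylog}\,n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the signals of length $n\ge 2s$ whose nonzero entries lie in $K$ clusters of total length $s$, with unknown boundaries. No matrix with fewer than $2s$ rows distinguishes all of them. This paper shows that, when the sensing matrix may be designed and the clusters are not too short, this limit can be approached stably and without scanning the index range. For every fixed $\varepsilon>0$ we give a matrix with $(2+\varepsilon)s+O(K\log^2 n)$ rows and a pursuit algorithm that recovers every such signal in $s\,\mathrm{polylog}\,n$ arithmetic operations, given random access to a description of the matrix. Nothing is assumed about the separation of the clusters or the dynamic range. Under noise and model error, the recovery error obeys a mixed $\ell_2/\ell_1$ bound whose constant depends only on $\varepsilon$. The construction becomes deterministic if the logarithmic factors are replaced by $2^{O((\log\log n)^3)}$. A second deterministic construction, in which they are replaced by $(K\log n)^{O(1)}$, also has the Euclidean error bound known for Gaussian matrices. The constants are large and the results are theoretical.

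## I. Introduction

Compressed sensing seeks to reconstruct a structured vector $x\in\mathbb R^n$ from measurements $y=\Phi x+e\in\mathbb R^m$, with $m$ much smaller than $n$. A scheme is *uniform* if one matrix serves all signals. It is *stable* if noise and departures from the signal model cause only proportionate errors. Vectors with $s$ nonzero entries can be recovered exactly from $2s$ measurements by algebraic methods [10]. Uniform recovery with a constant $\ell_1$ stability factor, however, requires order $s\log(n/s)$ measurements [2].

The logarithm can be avoided when the nonzero entries occur in blocks. For a known partition, this setting has been treated by mixed norm minimization [3], block orthogonal matching pursuit [4] and model-based algorithms [5]. In many applications the partition is unknown. Bayesian methods have been developed for that case [7], and Mukhopadhyay and Chakraborty [1] proposed a non-Bayesian one, TSGBOMP, which selects a coarse window and then locates a cluster inside it. Their uniform guarantee needs separated clusters and a bound on the ratio of the largest to the smallest nonzero magnitude. For $K$ clusters of length $b$, their Gaussian analysis asks for more than $8K^2b$ rows. This raises the question of how few measurements, and how little computation, unknown boundaries really require.

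For $K$ clusters of total length $s$, the results known to us fall into three groups.

*Number of measurements.* Model-based recovery succeeds with $O(s+K\log(n/K))$ random measurements [6]. For mixed norm minimization with long known blocks, Stojnic [9] obtained the asymptotic sufficient condition $m>4s(1-s/n)$. This approaches the limit $2s$ only when there is almost no compression [8]. All these decoders take time at least linear in $n$, as do those for model-based sparse matrices [16], [17].

*Running time.* Stable uniform decoders with sublinear running time [11]–[13] use at least order $s\log(n/s)$ measurements. The block sparse sketches of [14], [15] avoid this factor, but they succeed only with high probability for each fixed signal.

*Deterministic matrices.* Explicit expanders give $s\,2^{(\log\log n)^{O(1)}}$ rows [18], [19]. Explicit restricted isometries have recently reached sparsity $m^{2/3-o(1)}$ [20].

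There is a specific obstacle to combining uniformity, speed and $O(s)$ rows. For a fixed signal, a short random sketch can locate the clusters, and the remaining rows can measure their contents. No uniform scheme can work this way, because every matrix with fewer than $s$ rows annihilates some cluster. The usual alternative repeats each measurement once for every bit of the index, which costs a factor $\log n$.

We make the same rows carry both location and content. Each short block of the signal is encoded, with little redundancy, into many pieces, so that a constant fraction of the pieces is large whatever the block contains. The pieces are hashed into buckets. Within a bucket, the slots they occupy spell out an error-correcting encoding of the index of the block. A small Vandermonde matrix then compresses the slots at two measurements per occupied slot.

The ingredients have precedents. Approaching the Singleton bound by redistributing pieces of symbols is the method of Alon, Edmonds and Luby [21], as developed in [22]. Identification by list recovery and repeated halving of the sparsity appear in [11]–[13], [30]. Covering clusters by uniform blocks is standard. Our explicit encoding follows the use of uncertainty principles and expanders in [23]–[25].

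The contributions are as follows. 1) We propose the spread block pursuit (SBP) algorithm, together with a matrix having $(2+\varepsilon)s+O(K\log^2 n)$ rows. We prove uniform stable recovery, in a mixed norm, in time $s\,\mathrm{polylog}\,n$. If the average cluster length is much larger than $\log^2 n$ and $n\ge2s$, the number of rows is optimal up to a factor $1+\varepsilon$, and the time is optimal up to logarithmic factors. 2) We derandomize the scheme, replacing the logarithmic factors by $2^{O((\log\log n)^3)}$ and keeping the leading term. 3) With $(K\log n)^{O(1)}$ in place of these factors, we obtain a deterministic scheme with a Euclidean error bound. 4) We deduce exact recovery of the boundaries when the smallest nonzero entry is large enough relative to the noise, with no condition on the largest entry. To our knowledge, no stable uniform sublinear time scheme for this model was known even with $O(s)+K\,\mathrm{polylog}\,n$ rows.

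## II. Notations

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. Throughout, $n\ge4$ and $1\le K\le s\le n$.

Let $\Sigma_{K,s}$ be the set of vectors in $\mathbb R^n$ supported on a union of at most $K$ intervals of total length at most $s$. Divide $[n]$ into consecutive *windows* of length $L=\lceil s/K\rceil$, the last possibly shorter, and put
$$\|x\|_{(L)}=\sum_{\text{windows }W}\|x_W\|,\qquad \sigma(x)=\min_{z\in\Sigma_{K,s}}\|x-z\|_{(L)}.$$
Thus $\|x\|\le\|x\|_{(L)}\le\|x\|_1$. The windows serve only to measure errors. Shifting them changes the norm by at most a factor $\sqrt2$.

When a vector is divided into $N$ *blocks* $x[1],\dots,x[N]\in\mathbb R^b$, we write $\|x\|_{2,1}=\sum_i\|x[i]\|$. The same sum with its $k$ largest terms omitted is $\sigma_k(x)$.

A *graph* assigns to each $i\in[N]$ distinct *buckets* $\Gamma(i,1),\dots,\Gamma(i,D_1)$ from a set of $B$ buckets. The pairs $(i,h)$ are its *edges*. We write $\Gamma(X)$ for the set of buckets adjacent to $X\subseteq[N]$, and $M=B/D_1$.

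Running time counts real arithmetic operations, comparisons, square roots and operations on $O(\log n)$-bit words. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\varepsilon$. Exponents written $O(1)$ are absolute.

## III. Proposed Algorithm

Fix $\varepsilon\in(0,1]$ and put
$$b=\lceil\varepsilon s/K\rceil,\qquad k=\lceil K/\varepsilon\rceil+3K,\qquad N=\max\{\lceil n/b\rceil,6k\}.\tag{1}$$
We pad $x$ with zeros and divide it into $N$ blocks of length $b$. These blocks bear no relation to the cluster boundaries.

The sensing matrix consists of *layers*. A layer is specified by a graph $\Gamma$ and an integer $t\ge1$, and uses three further objects.

1. An *address code* assigns to each $i\in[N]$ a word $(\chi_1(i),\dots,\chi_{D_2}(i))\in[Q]^{D_2}$. It is supplied by Lemma 4.3, with parameters $t$, $\alpha=c^2/4$ and $\theta=\gamma/(2t)$. Here $c$ is the constant of Lemma 4.1 and $\gamma=c^2/16$.
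2. A *spreader* $E$, supplied by Lemma 4.1, maps a block isometrically to $D=D_1D_2$ *pieces* $E_{h,p}x[i]\in\mathbb R^w$, indexed by $(h,p)\in[D_1]\times[D_2]$.
3. The matrix $V\in\mathbb R^{2t\times Q}$ is the Vandermonde matrix with nodes $1,\dots,Q$, with its columns $V_1,\dots,V_Q$ scaled to unit norm. Let $\lambda>0$ be the least singular value among its $2t\times2t$ submatrices.

For each bucket $\beta$ and each $p\in[D_2]$, the layer $A$ records the $2t\times w$ array
$$(Ax)_{\beta,p}=\sum_{(i,h):\,\Gamma(i,h)=\beta}V_{\chi_p(i)}\,\bigl(E_{h,p}x[i]\bigr)^{\mathsf T}.\tag{2}$$
Different pieces of one block enter different arrays, so $A$ is an isometry on each block.

Put $k_0=k$, $k_1=\lfloor\mu k\rfloor$ and $k_{r+1}=\lfloor k_r/2\rfloor$ for $r\ge1$. The constant $\mu\in(0,1]$ is fixed in Section IV-F. Let $R$ be the last index with $k_R\ge1$. The layer $A_0$ is specified in Section IV-D, and $A_1,\dots,A_R$ in Section IV-E.

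The matrix $\Phi$ stacks the matrices $\omega_rA_r$ and omits the columns of the padding. The weights are proportional to $1/(r+2)$ and satisfy $\sum_r\omega_r^2=1$. Hence $\omega_r\ge1/(r+2)$, and the columns of $\Phi$ have unit norm.

The decoder is given in Table I. In each round, steps 2 and 3 identify candidate blocks, and steps 4 and 5 estimate their contents.

**Table I. The SBP algorithm**

> **Input:** measurements $y=(y_0,\dots,y_R)$.
>
> **Initialize:** $\hat x=0$, stored as a list of nonzero blocks.
>
> **For** $r=0,\dots,R$, using the objects of layer $r$:
>
> 1. Set $Y=y_r/\omega_r-A_r\hat x$.
> 2. For each $(\beta,p)$, let $\hat Z_{\beta,p}$ minimize $\|Y_{\beta,p}-VZ\|$ over all $Z\in\mathbb R^{Q\times w}$ with at most $t$ nonzero rows.
> 3. For each $\beta$, use Lemma 4.3 to list all $i$ such that row $\chi_p(i)$ of $\hat Z_{\beta,p}$ is nonzero for at least $\alpha D_2$ values of $p$. Let $\mathcal C$ be the union of these lists.
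> 4. For $i\in\mathcal C$, let $u^i_{h,p}$ be row $\chi_p(i)$ of $\hat Z_{\Gamma(i,h),p}$, and let $\tilde x[i]$ be the fit to $u^i$ given by Lemma 4.2. For $i\notin\mathcal C$, take $\tilde x[i]=0$.
> 5. Let $z$ retain the $k_r$ blocks of $\tilde x$ of largest norm. Set $\hat x\leftarrow\hat x+z$.
>
> **Output:** $\hat x$, restricted to $[n]$.

## IV. Signal Recovery Using SBP

### A. Useful definitions and lemmas

We use two known families of graphs. The first consists of the strong extractors with constant entropy loss.

**Fact 1.** For every $\zeta>0$ there is $C_\zeta$ with the following property. Let $k\le N$, and let $M\le\max\{1,k/C_\zeta\}$ be a power of two. There is a graph $\Gamma(i,h)=(h,\mathrm{Ext}(i,h))\in[D_1]\times[M]$ such that, whenever $|X|\ge k$, any set of $\pi B$ buckets receives at most a fraction $\pi+\zeta$ of the edges leaving $X$. Such graphs exist with $D_1=O(\log N)$ [28, Ch. 6]. With $D_1=2^{O((\log\log N)^3)}$, the map $\mathrm{Ext}$ can be computed deterministically in time polynomial in $\log N$ [26]. The constants depend on $\zeta$.

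The second consists of the lossless expanders.

**Fact 2.** For $k\le N/2$ and $0<\eta<1/2$ there is a graph with $M\le k\eta^{-O(1)}$ such that $|\Gamma(X)|\ge(1-\eta)D_1|X|$ whenever $|X|\le k$. Such graphs exist with $D_1=O(\eta^{-1}\log N)$. With $D_1=2^{O(\log^3(\eta^{-1}\log N))}$, the neighbors of any $i$ can be computed deterministically in time $(D_1\log N)^{O(1)}$. The constants are absolute. See [27, Thm. 7.3] and [19, Props. 6 and 7].

Any repeated edges in the construction of [27] can be redirected to buckets not yet used by the same vertex. This only increases the expansion.

**Definition 4.1.** A linear isometry $E=(E_a)_{a\in[D]}:\mathbb R^b\to(\mathbb R^w)^D$ is a *$c$-spreader* if
$$\sum_a\|E_av\|\ge c\sqrt D\,\|v\|\quad\text{for all }v.\tag{3}$$

By the Cauchy–Schwarz inequality, every such isometry also satisfies
$$\sum_{a\in F}\|E_av\|\le\sqrt{|F|}\,\|v\|\quad\text{for all }F\subseteq[D].\tag{4}$$

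**Lemma 4.1 (Spreaders).** There is $c=c(\varepsilon)\in(0,1]$ such that, for all $b$ and $D$, there is a $c$-spreader with
$$Dw\le(1+\varepsilon)b+P.$$
It pads its input with zeros and applies one matrix with $P$ rows to consecutive segments. One can take $P=D$. Alternatively, one can take $D\le P\le D^6$ and construct the matrix deterministically in time $CD^{O(1)}$.

*Proof.* See Appendix A. ∎

**Lemma 4.2 (Fitting with outliers).** Let $E$ be as in Lemma 4.1. Given $u\in(\mathbb R^w)^D$, one can compute in time $CbP^{O(1)}$ a vector $\hat v$ such that, for every $v$ and every $F$ with $|F|\le\gamma D$,
$$\|\hat v-v\|\le\frac{16}{c^2\sqrt D}\sum_{a\notin F}\|u_a-E_av\|.$$

*Proof.* See Appendix B. ∎

**Lemma 4.3 (Address codes).** For $t\ge1$ and $\alpha,\theta\in(0,1)$ there are constants $Q\ge2t$ and $C'$ such that, for every $N\ge2$, there is a code $\chi:[N]\to[Q]^{D_2}$ with $D_2\le C'\log N$ and the following properties.

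1. Two different indices have words that agree in at most $\theta D_2$ positions.
2. Given sets $\mathcal L_1,\dots,\mathcal L_{D_2}\subseteq[Q]$ of size at most $t$, one can list all $i$ with $\chi_p(i)\in\mathcal L_p$ for at least $\alpha D_2$ positions $p$.

Construction, encoding and listing take deterministic time $C'(\log N)^{O(1)}$.

*Proof.* See Appendix C. ∎

### B. Recovery guarantee

**Theorem 4.1.** For every $\varepsilon\in(0,1]$ there is $C=C(\varepsilon)$ such that the following holds for all $n,K,s$. There is a matrix $\Phi\in\mathbb R^{m\times n}$ with unit norm columns for which SBP, given $y=\Phi x+e$, returns $\hat x$ with
$$\|\hat x-x\|_{(L)}\le C\bigl(\sigma(x)+\sqrt K\,\|e\|\bigr)\tag{5}$$
for all $x\in\mathbb R^n$ and all $e\in\mathbb R^m$. The matrix can be chosen in either of two ways.

**(a) Stored matrix.** The number of rows satisfies
$$m\le(2+\varepsilon)s+CK\log^2n.$$
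Given random access to its graphs and spreaders, SBP takes time $Cs(\log n)^{O(1)}$.

**(b) Deterministic matrix.** With $\Lambda=2^{C(\log\log n)^3}$,
$$m\le(2+\varepsilon)s+K\Lambda.$$
The nonzero entries of any column can be computed deterministically in time $\Lambda$. SBP takes time $s\Lambda$ and needs no stored table.

*Proof.* The proof occupies Sections IV-C to IV-F. ∎

In particular, every $x\in\Sigma_{K,s}$ is recovered exactly when $e=0$. Suppose instead that $x\in\Sigma_{K,s}$, $\|e\|\le\epsilon_0$, and every nonzero entry of $x$ exceeds $2C\sqrt K\epsilon_0$ in magnitude. Then the support of $x$ is exactly $\{j:|\hat x_j|>C\sqrt K\epsilon_0\}$. Since $\Phi$ is real, complex signals and noise are handled by decoding real and imaginary parts separately, which at most doubles $C$.

### C. Condition for estimating a block in one round

In Sections IV-C to IV-E we consider a single round. We write $x$ for the part of the signal not yet recovered, $k$ for $k_r$, and $Y=Ax+e$ for the data formed in step 1. Let $S$ index the $k$ largest blocks of $x$, and let $T$ index the $k$ blocks retained in step 5, with ties broken arbitrarily. Put
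$$U=S\cup T,\qquad \delta_i=\|\tilde x[i]-x[i]\|.$$

Call $H\subseteq[D_1]$ *admissible for $i$* if $|H|\ge(1-\gamma/2)D_1$ and, for each $h\in H$, the bucket $\Gamma(i,h)$ is adjacent to at most $t$ members of $S\cup\{i\}$. For such a set, define
$$\nu_i=\frac1{\sqrt D}\sum_{h\in H}\sum_{p=1}^{D_2}\Biggl(\|e_{\Gamma(i,h),p}\|+\sum_{\substack{(j,h'):\ j\notin S\cup\{i\}\\ \Gamma(j,h')=\Gamma(i,h)}}\|E_{h',p}x[j]\|\Biggr).\tag{6}$$
This quantity involves only the noise and the blocks outside $S$, which is why no condition on the dynamic range arises.

**Lemma 4.4.** If $H$ is admissible for $i$, then $\delta_i\le C_t\nu_i$, where $C_t=32/(c^2\lambda)$.

*Proof.* Define $u^i$ as in step 4, whether or not $i\in\mathcal C$. Let $F$ consist of the pieces $(h,p)$ for which either $h\notin H$, or $\chi_p(i)=\chi_p(j)$ for some $j\in S\setminus\{i\}$ adjacent to $\Gamma(i,h)$. By Lemma 4.3,
$$|F|\le(\gamma/2+t\theta)D=\gamma D.$$

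Fix $(h,p)\notin F$ and put $\beta=\Gamma(i,h)$. Write $Y_{\beta,p}=VZ+G$, where $VZ$ is the contribution of the blocks in $S\cup\{i\}$ to (2). The matrix $Z$ has at most $t$ nonzero rows, and its row $\chi_p(i)$ is $E_{h,p}x[i]$. The norm of $G$ is at most the expression in parentheses in (6). By the minimality in step 2,
$$\lambda\|\hat Z_{\beta,p}-Z\|\le\|V(\hat Z_{\beta,p}-Z)\|\le2\|G\|.$$
Summing over the pieces outside $F$ gives
$$\sum_{a\notin F}\|u^i_a-E_ax[i]\|\le\frac2\lambda\sqrt D\,\nu_i.\tag{7}$$
If $i\in\mathcal C$, the claim follows from Lemma 4.2.

If $i\notin\mathcal C$, then for each $h$, fewer than $\alpha D_2$ of the vectors $u^i_{h,p}$ are nonzero. Hence $F'=\{a:u^i_a\ne0\}$ has at most $\alpha D$ elements. Use (3), bounding the terms in $F$ and $F'$ by (4) and the remaining terms by (7):
$$c\|x[i]\|\le(\sqrt\gamma+\sqrt\alpha)\|x[i]\|+\frac2\lambda\nu_i.$$
Since $\sqrt\gamma+\sqrt\alpha=3c/4$, we obtain $\delta_i=\|x[i]\|\le8\nu_i/(c\lambda)\le C_t\nu_i$. ∎

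The next lemma shows that only the errors on $U$ matter.

**Lemma 4.5.** For every $J\subseteq U$,
$$\sigma_{2|J|}(x-z)\le\sigma_k(x)+2\sum_{i\in U\setminus J}\delta_i.\tag{8}$$
Moreover,
$$\|x-z\|\le\Bigl(\sum_{j\notin S}\|x[j]\|^2\Bigr)^{1/2}+3\Bigl(\sum_{i\in U}\delta_i^2\Bigr)^{1/2}.\tag{9}$$

*Proof.* Match each $i\in S\setminus T$ with a distinct $i'\in T\setminus S$. Since $\|\tilde x[i]\|\le\|\tilde x[i']\|$,
$$\|x[i]\|\le\|x[i']\|+\delta_i+\delta_{i'}.\tag{10}$$
Block $j$ of $x-z$ has norm $\delta_j$ for $j\in T$, and norm $\|x[j]\|$ otherwise. Discard the members of $J$ and their partners, which are at most $2|J|$ indices. Summing the other block norms and using (10) gives (8).

By (10) and Minkowski's inequality, the norm of $x$ outside $T$ is at most its norm outside $S$ plus $(2\sum_{i\in U}\delta_i^2)^{1/2}$. Adding the error on $T$ gives (9). ∎

In the next two subsections we declare certain edges leaving $U$ to be *bad*, and the others *good*. We let $J$ be the set of $i\in U$ with more than $\gamma D_1/2$ bad edges. For $i\in U\setminus J$, we take $H$ in (6) to consist of the labels of its good edges. We also use the Cauchy–Schwarz bound
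$$\frac1{\sqrt D}\sum_{\beta,p}\|e_{\beta,p}\|\le\sqrt M\,\|e\|.\tag{11}$$

### D. Sparsity reduction in the first round

For $A_0$, use Fact 1 with $\zeta=\varepsilon\gamma\mu/24$. Let $M$ be the largest power of two not exceeding $\max\{1,\min\{\varepsilon k,k/C_\zeta\}\}$, and put
$$t=\lfloor(1+\varepsilon)k/M\rfloor+1.\tag{12}$$
Since $\varepsilon k\ge1$, we have $M\le\varepsilon k$, and therefore
$$tM\le(1+2\varepsilon)k.\tag{13}$$
Also $k/M\le2\max\{1/\varepsilon,C_\zeta\}$. Thus $t$, $Q$ and $C_t$ are bounded in terms of $\varepsilon$ and $\mu$.

Call a bucket *crowded* if it has more than $(1+\varepsilon)k/M$ neighbors in $S$, or more than $2|U|/M$ neighbors in $U$. If the buckets of the first kind form a fraction $\pi$ of all buckets, Fact 1 applied to $S$ gives $(1+\varepsilon)\pi\le\pi+\zeta$. Hence $\pi\le\zeta/\varepsilon$. Applied to $U$, the same argument bounds the fraction of the second kind by $\zeta$.

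An edge leaving $U$ is bad if it enters a crowded bucket. By Fact 1, the fraction of bad edges is at most $\zeta/\varepsilon+2\zeta\le3\zeta/\varepsilon$. Since $|U|\le2k$,
$$2|J|\le\frac{24\zeta k}{\varepsilon\gamma}=\mu k.$$
By (12), the good edges of each $i\in U\setminus J$ form an admissible set.

A bucket that is not crowded has at most $4k/M\le4t$ neighbors in $U$. Each noise array, and each piece of a block outside $S$, therefore occurs in at most $4t$ of the sums (6). By (4) and (11),
$$\sum_{i\in U\setminus J}\nu_i\le4t\bigl(\sigma_k(x)+\sqrt M\,\|e\|\bigr).$$
Lemmas 4.4 and 4.5 now give
$$\sigma_{k_1}(x-z)\le(1+8tC_t)\bigl(\sigma_k(x)+\sqrt k\,\|e\|\bigr).\tag{14}$$

### E. Sparsity reduction in round $r\ge1$

There may be $\log k$ further rounds, so we cannot lose a constant factor in each. For $A_r$, take $t=1$ and use Fact 2 for sets of size at most $3k_r$, with
$$\eta=\eta_r=(\gamma/56)^2r^{-8}.$$
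As before, we write $k$ for $k_r$.

Let $X$ be the set of $j\notin U$ that send more than $\sqrt\eta D_1$ edges into $\Gamma(U)$. For any $X'\subseteq X$ with $|X'|\le k$, expansion gives
$$(1-\eta)D_1|U\cup X'|\le|\Gamma(U\cup X')|\le D_1|U\cup X'|-\sqrt\eta D_1|X'|.$$
Hence $|X'|\le3\sqrt\eta k<k$. It follows that $X$ has no subset of size $k$, and then that $|X|\le3\sqrt\eta k$.

An edge leaving $i\in U$ is bad if its bucket has a neighbor in $(U\setminus\{i\})\cup X$. By expansion, at most $2\eta D_1|U|\le4\eta kD_1$ edges leaving $U$ share their bucket with another such edge. The remaining edges have distinct buckets, so at most $|X|D_1$ of them enter $\Gamma(X)$. There are thus at most $7\sqrt\eta kD_1$ bad edges, and
$$2|J|\le28\sqrt\eta\,k/\gamma\le k/2.$$
The good edges of each $i\in U\setminus J$ again form an admissible set.

Every bucket now occurs in at most one of the sums (6), and only blocks $j\notin U\cup X$ contribute to them. Such a block contributes at most $\sqrt\eta D$ pieces. By (4) and (11),
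$$\sum_{i\in U\setminus J}\nu_i\le\eta^{1/4}\sigma_k(x)+\sqrt M\,\|e\|.$$
Write $M_r$ for the value of $M$ in layer $r$. Since $\eta_r^{1/4}\le r^{-2}$, Lemmas 4.4 and 4.5 yield
$$\sigma_{k_{r+1}}(x-z)\le\Bigl(1+\frac{2C_1}{r^2}\Bigr)\sigma_{k_r}(x)+2C_1\sqrt{M_r}\,\|e\|.\tag{15}$$

### F. Condition for overall success

We return to the original meanings of $x$, $e$ and $k$.

*From clusters to blocks.* An interval of length $l$ meets at most $l/b+2$ blocks. A member of $\Sigma_{K,s}$ therefore has at most $s/b+2K\le k-K$ nonzero blocks. Each block meets at most two windows, and each window meets at most $L/b+2\le4/\varepsilon$ blocks. Applying Cauchy–Schwarz on the common refinement of the two partitions gives
$$\|v\|_{(L)}\le\sqrt2\,\|v\|_{2,1},\qquad\sigma_{k-K}(x)\le2\varepsilon^{-1/2}\sigma(x).\tag{16}$$
From (1),
$$k\le5K/\varepsilon,\qquad kb\le(1+4\varepsilon)s+k,\qquad\log N=O(\log n).\tag{17}$$

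*Number of rows.* By Lemma 4.1, the number of rows of a layer is
$$2tBD_2w\le2tM\bigl((1+\varepsilon)b+P\bigr).\tag{18}$$
For $r\ge1$, Fact 2 gives
$$M_r\le C\mu k\,2^{-r}r^{O(1)},\tag{19}$$
where $C$ depends on $\gamma$ but not on $\mu$. We may therefore fix $\mu=\mu(\varepsilon)$ so that $2\sum_{r\ge1}M_r\le\varepsilon k$. Writing $P_r$ for the value of $P$ in layer $r$, we obtain from (13), (18) and (19)
$$m\le(2+5\varepsilon)(1+\varepsilon)kb+Ck\sum_{r=0}^R2^{-r}(r+1)^{O(1)}P_r.$$
By (17), the first term is at most $(2+68\varepsilon)s+CK$.

In case (a), $P_r=D_1D_2=O((r+1)^8\log^2n)$, so the second term is $O(K\log^2n)$. In case (b), $R=O(\log n)$ gives $\eta_r^{-1}=O(\log^8n)$. Hence every $P_r$ is at most $2^{O((\log\log n)^3)}$. Running the construction with $\varepsilon/68$ in place of $\varepsilon$ gives the stated bounds on $m$.

*Error.* The noise seen in round $r$ has norm at most $(r+2)\|e\|$. Apply (14), and then (15) for $r=1,\dots,R$. The product $\prod_{r\ge1}(1+2C_1r^{-2})$ converges, and $k_{R+1}=0$. Thus, by (19),
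$$\|x-\hat x\|_{2,1}\le C\sigma_k(x)+C\Bigl(\sqrt k+\sum_{r\ge1}(r+2)\sqrt{M_r}\Bigr)\|e\|\le C\bigl(\sigma_k(x)+\sqrt k\,\|e\|\bigr).$$
Together with (16) and (17), this proves (5).

*Running time.* The vector $\hat x$ always has $O(k)$ nonzero blocks, so step 1 takes time $Ckb(P_r\log n)^{O(1)}$. Step 2 tries a bounded number of row supports for each array, and takes time proportional to the number of rows of the layer. There are $B=O(kD_1)$ buckets. Step 3 therefore takes time $CkD_1(\log n)^{O(1)}$, which also bounds $|\mathcal C|$. Step 4 takes time $Cb(P_r\log n)^{O(1)}$ per candidate, and step 5 is a sort.

Since $kb=O(s)$ and $R=O(\log n)$, the total is $Cs(\max_rP_r\cdot\log n)^{O(1)}$. In case (b), this includes constructing the spreaders and evaluating the graphs. Finally, a column has at most $2tP_r$ nonzero entries in layer $r$, and they are computed directly from (2). This completes the proof of Theorem 4.1.

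## V. Euclidean Error for Long Clusters

Gaussian matrices give an error bound in the Euclidean norm [3]. For long clusters, a single deterministic layer gives a bound of the same form. The reason is that a long block can be divided into enough pieces to make the exceptional set $J$ empty.

**Theorem 5.1.** For every $\varepsilon\in(0,1]$ there is $C=C(\varepsilon)$ such that, for all $n,K,s$, there is a matrix $\Phi$ with unit norm columns and
$$m\le(2+\varepsilon)s+C(K\log n)^{O(1)}$$
rows with the following properties. The nonzero entries of any column can be computed deterministically in time $C(K\log n)^{O(1)}$. For all $x$ and $e$, one round of SBP takes time $Cs(K\log n)^{O(1)}$ and returns $\hat x$ with
$$\|\hat x-x\|\le C\Bigl(\frac{\sigma(x)}{\sqrt K}+\|e\|\Bigr).\tag{20}$$

*Proof.* Keep (1), and let $l=\lceil\log N\rceil$. Let $q$ be the least power of two with $q\ge16k^2l/\gamma$. Let $M$ be the largest power of two not exceeding $\max\{1,\gamma\varepsilon^2k/8\}$, and define $t$ by (12). Then (13) holds, and $k/M$ and $t$ are bounded in terms of $\varepsilon$.

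Let $f_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the $l$ binary digits of $i-1$. An edge label is a pair $h=(\xi,g)$, where $\xi\in\mathbb F_q$ and $g$ is a polynomial over $\mathbb F_q$ of degree at most two. Thus $D_1=q^4$. Set
$$\Gamma(i,h)=\bigl(h,\ \text{the first }\log M\text{ bits of }g(f_i(\xi))\bigr).$$
Let $\Phi$ be the resulting layer, with the deterministic spreader, so that $P\le C(K\log n)^{O(1)}$. The bounds on rows and time follow as in Section IV-F, after rescaling $\varepsilon$.

For uniformly random $h$, two distinct indices share a bucket with probability at most $1/M+l/q\le2/M$. The map $j\mapsto f_j(\xi)$ is injective on $U$ except with probability $2k^2l/q\le\gamma/8$. For each $\xi$ for which it is injective, the hash values on $U$ are uniform and three-wise independent.

Fix $i\in U$ and such a $\xi$. The number of members of $S\setminus\{i\}$ in the bucket of $i$ has mean and variance at most $k/M$. By Chebyshev's inequality, it exceeds $(1+\varepsilon)k/M$ with probability at most $M/(\varepsilon^2k)$. Similarly, the number of members of $U\setminus\{i\}$ in that bucket exceeds $4k/M$ with probability at most $M/(2k)$. If $M>1$, both probabilities are at most $\gamma/8$. If $M=1$, neither event occurs.

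Consequently, *every* $i\in U$ has an admissible set whose buckets each have at most $5t$ neighbors in $U$. Use these sets in (6), and write
$$\nu_i=\nu_i^{e}+\sum_{j\notin S}\nu_i^{j},$$
separating the contribution of the noise from that of each block $j$, with $\nu_i^i=0$. The sum defining $\nu_i^e$ has at most $D$ terms, and that defining $\nu_i^j$ has at most $2D/M$ terms. Each term occurs for at most $5t$ indices $i$. By Cauchy–Schwarz,
$$\sum_{i\in U}(\nu_i^e)^2\le5t\|e\|^2,\qquad\sum_{i\in U}(\nu_i^j)^2\le\frac{10t}M\|x[j]\|^2.$$
Minkowski's inequality and Lemma 4.4 give
$$\Bigl(\sum_{i\in U}\delta_i^2\Bigr)^{1/2}\le C\Bigl(\|e\|+\frac{\sigma_k(x)}{\sqrt k}\Bigr).$$
Every block outside $S$ has norm at most $\sigma_{k-K}(x)/K$. Hence $\sum_{j\notin S}\|x[j]\|^2\le\sigma_{k-K}(x)^2/K$. Now (20) follows from (9) and (16). ∎

For this matrix, if $x\in\Sigma_{K,s}$ and $\|e\|\le\epsilon_0$, thresholding recovers the support as soon as every nonzero entry exceeds $2C\epsilon_0$ in magnitude. Unlike the condition in [1], this involves neither $K$ nor the largest entry.

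## VI. Optimality and Limitations

**Proposition 6.1.** Let $n\ge2s$. If a matrix and any decoder satisfy (5) for $e=0$, then $m\ge2s$ and $m\ge c'K\log(n/s)$, where $c'>0$ depends only on $C$.

*Proof.* If $m<2s$, some nonzero vector supported on $[2s]$ lies in the kernel. It is the difference of two signals that each consist of one cluster of length at most $s$. These signals cannot both be recovered.

For the second bound, restrict the signals and the output to the first coordinate of each window. There are $n'\ge nK/(2s)\ge K$ such coordinates. On them, (5) bounds the $\ell_1$ error by $C$ times the best $K$-term approximation error in $\ell_1$. Every scheme with that property has $m\ge c''K\ln(en'/K)$, with $c''>0$ depending only on $C$ [2, Sec. 11.1]. ∎

The constant $2$ in Theorem 4.1 is therefore the best possible, and writing the output already takes time $s$. The term $K\log^2n$ does not match the lower bound $K\log(n/s)$, and for very short clusters the theorem does not improve on general sparse recovery.

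Our results concern designed matrices, whereas the guarantee of [1] applies to any matrix satisfying its isometry condition. The constants grow rapidly as $\varepsilon$ decreases, and we make no claim about performance at practical sizes.

## Appendix A: Proof of Lemma 4.1

For $0<\tau<1$, call a subspace of $(\mathbb R^{w_0})^D$ *$(\tau,\rho)$-spread* if deleting any $\tau D$ or fewer pieces from a member $v$ leaves norm at least $\rho\|v\|$. Deleting the $\lfloor\tau D\rfloor$ largest pieces shows that more than $\tau D$ pieces have norm at least $\rho\|v\|/\sqrt D$. An orthonormal basis $E^0$ of the subspace is therefore a $\tau\rho$-spreader.

Put $P=Dw_0$, and suppose that the codimension is at most $\varepsilon P/2$. The dimension $b_0$ is then at least $P/(1+\varepsilon)$. Pad a vector of length $b$, arrange it as a $b_0\times\lceil b/b_0\rceil$ matrix $G$, and take $E^0_aG$ as its pieces. Their total length is at most $(1+\varepsilon)b+P$. For a standard Gaussian vector $g$,
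$$\sum_a\|E_a^0G\|\ge\mathbb E\sum_a\|E^0_aGg\|\ge\tau\rho\sqrt D\;\mathbb E\|Gg\|\ge\tau\rho\sqrt{2D/\pi}\,\|G\|.$$
The last step uses the singular value decomposition of $G$ and Jensen's inequality. It thus suffices to find such subspaces with $\tau,\rho$ depending only on $\varepsilon$. For $D$ below any fixed bound $D_0$, the whole space $\mathbb R^D$ will do, with $\tau<1/D_0$.

Let $\varepsilon'=\varepsilon/6$. We use two known results.

(i) For large $D$, the kernel of some $\lfloor\varepsilon'D\rfloor\times D$ sign matrix is $(\tau,\rho)$-spread, with $w_0=1$ and with $\tau,\rho$ depending only on $\varepsilon'$. This is Kashin's theorem, in the form [24, Thm. 2.13]. It proves the lemma with $P=D$. Such a matrix can be found by exhaustive search in time $2^{O(D^2)}$.

(ii) For large $P$, one can construct in polynomial time a subspace of $\mathbb R^P$ of codimension at most $\varepsilon'P$ in which deleting any $\sqrt{\varepsilon'P}/4$ coordinates leaves at least a fraction $\sqrt{\varepsilon'}/8$ of the norm. This is [24, Thm. 3.3], with its codimension parameter taken to be the power of four in $(\varepsilon'P/4,\varepsilon'P]$.

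*A lifting step.* Suppose that, for every $D'$, we have a $(\tau,\rho)$-spread subspace $X'\subseteq(\mathbb R^{w'})^{D'}$ with $D'w'\le(D')^6$. Let $D$ be large, and let $M$ be the power of two in $(D/2,D]$. Apply the explicit form of Fact 1 with domain $[D^4]$, $\zeta=\tau/2$ and $k=\lceil C_\zeta D\rceil$. Its degree is $D'=2^{O((\log\log D)^3)}$, so $D'w'=D^{o(1)}$.

Consider arrays with rows indexed by $(\xi,z)\in[D^4]\times\mathbb Z_D$, columns indexed by $h\in[D']$, and entries in $\mathbb R^{w'}$. Assign the entry $(\xi,z,h)$ to the piece $\mathrm{Ext}(\xi,h)+z\bmod D$. All $D$ pieces have the same size, and the number of coordinates is $P=D^5D'w'\le D^6$. Let $X$ consist of the arrays that lie in the subspace (ii) and have all their rows in $X'$. Its relative codimension exceeds that of $X'$ by at most $\varepsilon'$.

Delete a set $F$ of at most $\tau D/4$ pieces. Call a row *damaged* if it loses more than $\tau D'$ entries. For each $z$, the values $a\in[M]$ with $a+z\in F$ form a fraction at most $\tau/2$ of $[M]$. By Fact 1, fewer than $k$ rows with this $z$ are damaged.

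The damaged rows thus contain at most $kDD'w'=D^{2+o(1)}$ coordinates. For large $D$ this is less than $\sqrt{\varepsilon'P}/4$. By (ii), the undamaged rows of any $v\in X$ have total norm at least $\sqrt{\varepsilon'}\|v\|/8$. Each of these rows keeps at least a fraction $\rho$ of its norm. Hence $X$ is $(\tau/4,\rho\sqrt{\varepsilon'}/8)$-spread.

*The deterministic construction.* Start from (i) and apply the lifting step twice. The relative codimension is at most $3\varepsilon'=\varepsilon/2$. Exhaustive search is needed only in dimension $2^{O((\log\log\log D)^3)}=o(\sqrt{\log D})$, where it takes time $D^{o(1)}$. The rest is linear algebra in dimension at most $D^6$. ∎

## Appendix B: Proof of Lemma 4.2

We work in the padded input space and discard the padding at the end, which cannot increase the error. Let $f=\lfloor\gamma D\rfloor$, $\delta=c/(8D)$ and $R_0=\emptyset$. For $l=0,\dots,f$, put
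$$G_l(v')=\sum_{a\notin R_l}\|u_a-E_av'\|,$$
and compute $v^l$ with $G_l(v^l)\le(1+\delta)\min G_l$. Form $R_{l+1}$ by adding to $R_l$ the remaining piece with the largest residual at $v^l$. The *trimmed loss* of a vector is the sum of all but the $f$ largest of its $D$ residual norms. Return the $v^l$ of least trimmed loss.

*Running time.* Let $\varrho$ be the Euclidean residual of the least squares fit to the pieces outside $R_l$. Then $\varrho\le\min G_l\le\sqrt D\varrho$. By (3) and (4), every minimizer of $G_l$ lies within $3\varrho/c$ of that fit. The function $G_l$ is convex and $\sqrt D$-Lipschitz. Starting at the least squares fit, $O(D/(c\delta)^2)$ subgradient steps therefore achieve additive error $\delta\varrho$. By the segment structure in Lemma 4.1, the fit and each step take time $CbP^{O(1)}$.

*Accuracy.* Fix $v$ and $F$, and let $\nu=\sum_{a\notin F}\|u_a-E_av\|$. Suppose that $R_l\subseteq F$, and put $g=G_l(v^l)$ and $d=v^l-v$. By the triangle inequality, (3) and (4),
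$$\delta g\ge G_l(v^l)-G_l(v)\ge\sum_{a\notin F}\|E_ad\|-\sum_{a\in F}\|E_ad\|-2\nu\ge\frac c2\sqrt D\|d\|-2\nu.$$
Consequently,
$$\sum_{a\notin F}\|u_a-E_av^l\|\le\nu+\sqrt D\|d\|\le\frac7c\max\{\nu,\delta g\}.\tag{21}$$
If $\delta g>\nu$, the right side is less than $g/D$. The largest remaining residual is at least $g/D$, so it belongs to a piece of $F$, and $R_{l+1}\subseteq F$. This cannot happen $f+1$ times, because $|F|\le f$. Thus, for some $l\le f$, inequality (21) holds with $\delta g\le\nu$.

The output $\hat v$ therefore has trimmed loss at most $7\nu/c$. Let $F'$ be the $f$ pieces omitted from that loss. Then
$$(c-\sqrt{2\gamma})\sqrt D\,\|\hat v-v\|\le\sum_{a\notin F\cup F'}\|E_a(\hat v-v)\|\le\frac{8\nu}c.$$
Since $\sqrt{2\gamma}\le c/2$, the lemma follows. ∎

## Appendix C: Proof of Lemma 4.3

We use a concatenated Reed–Solomon code. Put
$$\ell=\lceil4t/\alpha\rceil,\qquad\theta'=\min\{\theta/2,\ t/\ell^2\},\qquad Q=\max\{2t,\lceil4^{1/\theta'}\rceil\}.$$
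Choose an integer $a>\max\{2/\theta,4\ell/\alpha^2\}$ and a prime $q$ between $a\lceil\log N\rceil$ and $2a\lceil\log N\rceil$. Let $\kappa=\lceil\log_qN\rceil$, $n_0=a\kappa\le q$ and $n_1=\lceil\log q\rceil$.

A random word in $[Q]^{n_1}$ agrees with a given word in more than $\theta'n_1$ positions with probability at most $2^{n_1}Q^{-\theta'n_1}\le1/q$. We can therefore choose $q$ *inner words*, one after another, with pairwise agreement at most $\theta'n_1$. The method of conditional expectations does so in time polynomial in $q$ and $Q$.

Identify $i$ with a polynomial over $\mathbb F_q$ of degree less than $\kappa$. Evaluate it at $n_0$ fixed points, and replace each value by its inner word. The length is $D_2=n_0n_1=O(\log N)$. Two codewords agree in a fraction at most $\kappa/n_0+\theta'\le\theta$ of the positions.

Given the sets $\mathcal L_p$, find at each evaluation point all inner words that match the sets in at least $\alpha n_1/2$ positions. There are fewer than $\ell$ such words. Otherwise, by inclusion–exclusion, $\ell$ of them would cover at least
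$$(\ell\alpha/2-\ell^2\theta'/2)\,n_1>tn_1$$
pairs of a position and a listed symbol, which is impossible.

This leaves at most $\ell n_0$ points of $\mathbb F_q^2$. If $i$ matches the sets in at least $\alpha D_2$ positions, its polynomial passes through at least $\alpha n_0/2>\sqrt{\kappa\ell n_0}$ of these points. The Guruswami–Sudan algorithm [29] finds all polynomials of degree less than $\kappa$ with such agreement, deterministically, in time polynomial in $q$ and $\ell n_0$. Checking each of them directly gives the required list. ∎
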